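\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\expit}{expit}

\title{Quadratic goodness-of-fit statistics under gross errors:\\ bounded influence for every kernel, and what grouping adds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many omnibus tests of fit for logistic regression are quadratic forms in the residuals, and a few recording errors can decide them. A linear statistic is protected by clipping its terms, but the clipped influences of a quadratic form need not be the influences of any statistic. We prove that every kernel nevertheless has a bounded-influence version. For any $t>0$, its slope in each residual is at most $76t$ times the Euclidean norm of that row of the kernel. For independent centred residuals in $[-1,1]$, its root mean square distance from the quadratic form is at most $76e^{-t^2}$ times the Frobenius norm. Neither constant depends on the sample size or the spectrum. In a fitted logistic model with a fixed number of bounded covariates and a kernel with no dominant row, the protected statistic asymptotically equals the classical statistic of the clean data after $o(\sqrt n)$ records are replaced, under the model and under contiguous alternatives. Covariate errors must be independent of the responses unless the kernel is binned. The order $\sqrt n$ cannot be improved. Grouping is therefore not needed for protection, but it has an exact optimality. With known risks bounded away from zero and one, and among non-negative kernels with comparable rows and no dominant entries, the natural upper bound on signal per unit of influence is attained asymptotically only by grouped kernels, and only by the sum of absolute differences between observed and expected events. The general construction is an existence result: its computational cost is exponential.
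\end{abstract}

\section{Introduction}\label{sec:intro}

An omnibus check of a logistic model asks whether similar records have similar residuals. The test of \citet{HL1980} calls two records similar when they fall in the same risk group, and \citet{EKE2026} showed that its Farrington-corrected version is exactly a sum of within-group products of residuals. The tests of \citet{Bierens1982}, \citet{leCessie1995} and \citet{Zheng1996} replace the groups by a kernel in the covariates. Apart from centring and single-record terms, all are \emph{pair statistics}
\begin{equation}\label{eq:Q}
Q_A(\eps)=\sum_{i<j}a_{ij}\eps_i\eps_j ,
\end{equation}
where $\eps_i$ is the residual of record $i$ and the kernel $A=(a_{ij})$ is symmetric with zero diagonal.

In the simulations of \citet{EKE2026}, a handful of gross errors destroyed the level of directed and covariate-cluster tests while the risk-grouped tests survived. Those authors attribute the protection to grouping by risk, and they bound the effect of one corrupted record at fixed coefficients. \citet{EHE2026} attribute it more broadly to pooling. This raises two questions. Does protection restrict the kernels that an analyst may use, and with them the departures that can be detected efficiently? And does grouping achieve anything that another way of pooling cannot?

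For a linear statistic the first question has a classical answer. Clipping the terms gives bounded influence at an arbitrarily small loss of efficiency \citep{Huber1965,Hampel1974}, and this extends to tests of finitely many parameters \citep{Heritier1994,Cantoni2001}. For \eqref{eq:Q} the influence of record $i$ is $\sum_ja_{ij}\eps_j$, which depends on all the other records. After clipping, these $n$ functions are in general no longer a gradient. Disjoint groups avoid the obstacle because each group can be treated separately.

This paper answers both questions.
\begin{enumerate}
\item \emph{Truncation in any dimension.} The gradient of a positive semidefinite Gaussian quadratic form can be forced into any compact convex set and remain a gradient. Up to absolute constants, the cost is that of pointwise projection on the set (Theorem~\ref{thm:gauss}).
\item \emph{Bounded influence for every kernel.} Every pair statistic in bounded independent residuals is close in mean square to a statistic whose worst-case influences are bounded by a constant times the Euclidean row norms of $A$ (Theorem~\ref{thm:main}). Nothing is assumed about $A$.
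\item \emph{Protection at no asymptotic cost.} With bounded covariates, estimated coefficients and no dominant row, the decision of the classical test on the clean data can be recovered after $o(\sqrt n)$ gross errors, under the model and contiguous alternatives (Theorem~\ref{thm:fit}). Response errors may be adversarial, and so may covariate errors if the kernel is binned. The order is sharp (Proposition~\ref{prop:limit}).
\item \emph{What grouping adds.} For known risks bounded away from zero and one and kernels with comparable rows, grouping improves the signal per unit of influence by at most a constant factor. Among such kernels that are non-negative and diffuse, only the grouped ones attain the upper bound, and the statistic that attains it is asymptotically $\sum_g|o_g-e_g|$, with $o_g$ and $e_g$ the observed and expected events in group $g$ (Theorem~\ref{thm:group}).
\end{enumerate}

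The closest earlier results concern disjoint cells or lose logarithms. \citet{Acharya2021} found the sharp rate for multinomial testing under adversarial corruption, using a sum of absolute cell residuals. \citet{Kania2025}, building on work of Ingster, show that such sums tolerate more misspecification than the chi-squared statistic, and \citet{Gupta2022} apply Huber's loss cell by cell for a different purpose. \citet{Canonne2020} use Lipschitz extension to reduce the sensitivity of a quadratic statistic, and \citet{Canonne2023} determine the rates of robust mean testing, in both cases up to logarithmic factors. \citet{Schrab2025} protect kernel tests by raising the threshold in proportion to the worst-case sensitivity of the unmodified statistic. In analysis, \citet{Ambrosio2018} give a dimension-free Lipschitz approximation in Gaussian space for the Euclidean norm of the gradient, whereas gross errors require control of its largest coordinate. We know of no earlier bounded-influence construction for general kernels with constants free of $n$.

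Section~\ref{sec:setting} sets out the problem, Sections~\ref{sec:bounded}--\ref{sec:group} state the results and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Pair statistics and gross errors}\label{sec:setting}

\subsection{Model and alternatives}

The clean data are $(x_i,y_i)$, $i=1,\dots,n$, with non-random $x_i\in\R^p$. Under the null hypothesis the $y_i$ are independent Bernoulli variables with risks $\pi_i=\expit(x_i^\top\beta)$. Put $v_i=\pi_i(1-\pi_i)$ and $\eps_i=y_i-\pi_i$. We write $a_i$ for row $i$ of $A$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|X\|_2=(\E\|X\|^2)^{1/2}$. A kernel with $\|A\|_F\asymp1$ and rows of comparable size has $\|a_i\|\asymp n^{-1/2}$.

Power is studied under alternatives contiguous to the null. Suppose that, given a possibly random vector $d$, the responses are independent with risks $\pi_i+d_i$. The second moment of the likelihood ratio is at most $\E\exp(\sum_id_id_i'/v_i)$, with $d'$ an independent copy of $d$, so the alternative is contiguous when this is bounded. One example is a local error in the link, with $\sum_id_i^2/v_i=O(1)$. Another is a miscalibration shared within $G$ groups, $d_i=\pm\mu v_i(\sum_{j\in g}v_j)^{-1/2}$ for $i\in g$, with independent random signs and $G\mu^4=O(1)$.

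\subsection{How many errors can be tolerated}

The recorded data $(\tilde x_i,\tilde y_i)$ differ from the clean data in at most $k$ records. The following standard consequence of concentration of measure sets the target.

\begin{proposition}\label{prop:limit}
Let $B_n\subset\{0,1\}^n$ be rejection regions whose probability under some contiguous alternative is bounded away from zero. If $k/\sqrt n\to\infty$, then with null probability tending to one, $y$ can be moved into $B_n$ by changing at most $k$ responses.
\end{proposition}

An unmodified pair statistic can fail much sooner. Take $\pi_i=1/2$ and $a_{ij}=(nm)^{-1/2}$ within groups of $m$ records. Turning $k$ non-events of one group into events, with $\sqrt m\ll k\le m/4$, adds about $k^2/(2\sqrt{nm})$. For $m=\sqrt n$ the level is lost once $k\gg n^{3/8}$.

Lipschitz extension gives a partial repair. If $\max_i\|a_i\|=O(n^{-1/2})$, then with high probability $\max_i|(A\eps)_i|=O(\sqrt{\log n/n})$. Because $Q_A(\eps)-Q_A(\eps')=\frac12(\eps-\eps')^\top A(\eps+\eps')$, the statistic is Lipschitz on that event and can be extended \citep{McShane1934}. The resulting gross-error sensitivity, $\sqrt n$ times the largest effect of one record, is $O(\sqrt{\log n})$. Robustness in the sense of \citet{Hampel1974} requires it to be bounded.

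\section{Bounded influence for every kernel}\label{sec:bounded}

\subsection{A Gaussian truncation theorem}

\begin{theorem}\label{thm:gauss}
Let $Z\sim N(0,I_n)$, let $W$ be a symmetric positive semidefinite matrix and let $\cC\subset\R^n$ be non-empty, compact and convex. There is a smooth convex function $\Psi$ with $\nabla\Psi(z)\in\cC$ for every $z$ and
\begin{equation}\label{eq:gauss}
\|\nabla\Psi(Z)-WZ\|_2\le2\,\|\dist(12\,WZ,\cC)\|_2 .
\end{equation}
\end{theorem}

Every vector field with values in $\cC$, whether or not it is a gradient, is at distance at least $\|\dist(WZ,\cC)\|_2$ from $WZ$. So \eqref{eq:gauss} is sharp except for the constants 2 and 12.

The construction sorts the eigenvalues of $W$ into dyadic levels and draws a random vector $h_l$ in the eigenspace of each level. It projects $\sum_lh_l$ on $\cC$ to obtain a slope $\sigma$. The function $\Psi$ is a soft maximum of the affine functions $\langle\sigma,z\rangle-V(h_0,\dots,h_J)$, taken level by level at a temperature proportional to the eigenvalues of the level. Its gradient is an average of slopes and so lies in $\cC$. The offset $V$ is chosen so that the projection does not change the marginal law of the $h_l$. A logarithmic Sobolev inequality then bounds the errors at the different levels by martingale increments. Their squares add, which is why the number of levels does not appear in \eqref{eq:gauss}.

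The ingredients have precedents. Nested soft maxima occur in the Parisi functional \citep{Guerra2003} and in multilevel entropic regularization \citep{Asadi2020}. With one level, $V$ is a Schr\"odinger potential \citep{Leonard2014}, and functional inequalities have been used to prove stability of the corresponding couplings \citep{Chiarini2024}.

\subsection{Bounded residuals}

\begin{theorem}\label{thm:main}
For every symmetric $n\times n$ matrix $A$ with zero diagonal and every $t>0$ there is a multilinear polynomial $T_A$, depending only on $A$ and $t$, with the following properties.

(i) For all $\eps,\eps'\in[-1,1]^n$,
\[
|T_A(\eps)-T_A(\eps')|\le76\,t\sum_i\|a_i\|\,|\eps_i-\eps_i'| .
\]

(ii) For all independent mean-zero variables $\eps_i\in[-1,1]$, $\E\,T_A(\eps)=0$ and
\[
\|T_A(\eps)-Q_A(\eps)\|_2\le76\,e^{-t^2}\|A\|_F .
\]
\end{theorem}

Suppose the rows have norms of order $n^{-1/2}$ and the risks are bounded away from zero and one. A relative error $\eta$ is then achieved with gross-error sensitivity $O(\sqrt{\log(1/\eta)})$, for every $n$. The worst-case influence of $Q_A$ itself is of order $\sum_j|a_{ij}|$, which can be $\sqrt n$ times larger than $\|a_i\|$. The polynomial $T_A$ does not depend on the risks, so it can be evaluated at fitted residuals.

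\section{Theory for the fitted model}\label{sec:fit}

\subsection{Setting}

We assume (A): $p$ and $\beta$ are fixed, the clean covariates satisfy $\|x_i\|\le K$ for a known constant $K$, and the eigenvalues of $n^{-1}\sum_ix_ix_i^\top$ are bounded away from zero. Let $a_{ij}=a(x_i,x_j)$ for $i\ne j$, where the symmetric function $a$ may depend on $n$. Put $\eps_i(b)=y_i-\expit(x_i^\top b)$. The target is the classical statistic $\hat Q=Q_A\{\eps(\hat\beta)\}$, with $\hat\beta$ the maximum likelihood estimate from the clean data.

The analyst sees only the recorded data. Let $\tilde\beta$ maximize their log likelihood with the leverage weights $\min(1,K/\|\tilde x_i\|)$, an estimate of the type studied by \citet{Carroll1993}. Let $\tilde\eps_i=\tilde y_i-\expit(\tilde x_i^\top\tilde\beta)$. A covariate error also changes the kernel, and we allow for this in either of two ways.

\smallskip\noindent(K1) \emph{Any kernel, with covariate errors independent of the responses.} The recorded covariates are non-random, or are conditioned on, and may be arbitrarily large. The rows of $A$, and of the matrix $\tilde A$ computed from the recorded covariates, have norms at most $K/\sqrt n$. Response errors may depend on all the data. Put $\tilde T=T_{\tilde A}(\tilde\eps)$.

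\smallskip\noindent(K2) \emph{A binned kernel, with arbitrary errors.} The value $a(x,x')$ depends only on the cells $c,c'$ containing $x,x'$ in a non-random finite partition of $\R^p$. The analyst knows integers $m_c$, at least the numbers of clean records in the cells, with
\[
\sum_cm_c\le Kn,\qquad \sum_{c'}m_{c'}\,a(c,c')^2\le K^2/n\quad\text{whenever }m_c>0 .
\]
All errors may depend on all the data. Give cell $c$ a total of $m_c$ slots, and let $A'$ be the kernel matrix of the slots, with zero diagonal. Average $T_{A'}$ over the permutations of slots within cells, which preserves the conclusions of Theorem~\ref{thm:main}. Place the recorded residuals in the slots of their cells, put zero in empty slots and discard any surplus. Let $\tilde T$ be the resulting value.

\subsection{Recovering the clean statistic}

\begin{theorem}\label{thm:fit}
Assume (A) and either (K1) or (K2). Let $1\le k=o(\sqrt n)$, $\kappa=k/\sqrt n$ and $t=\sqrt{\log(1/\kappa)}$. Under the null hypothesis and under every contiguous alternative,
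\[
\sup|\tilde T-\hat Q|=O_p\bigl(\kappa\sqrt{\log(1/\kappa)}\bigr)=o_p(1),
\]
where the supremum is over all permitted replacements of at most $k$ records. If $\hat Q$ is computed from another non-random kernel matrix $A^\circ$, the bound increases by $O_p(\|A-A^\circ\|_F)$.
\end{theorem}

\begin{corollary}\label{cor:test}
Suppose also that $\hat Q$ has a continuous limiting null distribution, and fix a critical value $q$. With probability tending to one, under the null and every contiguous alternative, the tests $\tilde T>q$ and $\hat Q>q$ agree for all permitted replacements. They therefore have the same asymptotic level and the same power against contiguous alternatives.
\end{corollary}

The limit need not be normal, so the corollary applies to fixed kernels as well as to shrinking bandwidths. Any estimate of $q$ that is consistent uniformly over the replacements may be used in its place.

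\begin{remark}
The cells in (K2) can be much finer than the kernel. Take $a(x,x')=n^{-1}b^{-r/2}\phi\{(x-x')/b\}$, with $\phi$ symmetric, Lipschitz and compactly supported. Let the $r$ non-constant covariates be drawn independently from a bounded density on $[0,1]^r$, with a known bound. If $nb^r/\log n\to\infty$, choose cubes of side $w=o(b)$ with $nw^r\ge\log n$, and take $m_c$ a large multiple of $nw^r$. With probability tending to one over the design, the binned kernel satisfies (K2) and is within $O(w/b)$ of the original in Frobenius norm. The smoothing statistic is thus recovered after $o(\sqrt n)$ fully adversarial replacements.
\end{remark}

\begin{remark}
The kernel may depend on the fitted risks if it is evaluated at the estimate rounded to the lattice $n^{-1/2}\mathbb Z^p$, in both $\hat Q$ and $\tilde T$, and (K1) or (K2) holds uniformly near $\beta$. Indeed, $\hat\beta$ is asymptotically normal and the proof gives $\sup\|\tilde\beta-\hat\beta\|=o_p(n^{-1/2})$, so the two estimates round to the same point with probability tending to one. Outside an event of arbitrarily small probability only a bounded number of lattice points occur, and the theorem applies to each.
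\end{remark}

\section{What grouping adds}\label{sec:group}

In this section the risks are known and $Q=Q_A(\eps)$. For a statistic $T(y)$, let $\Delta_iT$ be its value at $y_i=1$ minus its value at $y_i=0$. Consider a family of alternatives indexed by $\theta$ with score $Q$ at $\theta=0$. An example is a random miscalibration $d=\sqrt\theta\,\chi$, with $\chi$ bounded and centred and $\E\chi_i\chi_j=a_{ij}v_iv_j$ for $i\ne j$. The mean of $T$ moves at rate $\E(TQ)$, so the best signal per unit of influence is
\[
\tau(A)=\sup\{\E(TQ):\ |\Delta_iT|\le1\text{ for all $i$ and $y$}\}.
\]
The supremum is over all statistics, of whatever form. Since $Q=\frac12\sum_i\eps_i\Delta_iQ$,
\begin{equation}\label{eq:ceiling}
\E(TQ)=\frac12\sum_iv_i\,\E(\Delta_iT\,\Delta_iQ),\qquad\text{so}\qquad \tau(A)\le\tau^*(A)=\frac12\sum_iv_i\,\E|\Delta_iQ| .
\end{equation}

We use two conditions, with $c>0$ fixed: (B1) $c\le\pi_i\le1-c$ and $c\le\sqrt n\|a_i\|\le1/c$ for all $i$; (B2) $a_{ij}\ge0$ and $\sqrt n\max_{i,j}a_{ij}\to0$. Under both, $\Delta_iQ$ is asymptotically normal, and $\tau^*$ depends on the kernel to first order only through the mean square influences. Call a sequence of kernels \emph{asymptotically grouped} if there are partitions of the records into groups $g$ and constants $\alpha_g\ge0$ such that
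\begin{equation}\label{eq:grouped}
\sum_{i\ne j}\Bigl(a_{ij}-\sum_g\alpha_g1\{i,j\in g\}\Bigr)^2\to0 .
\end{equation}

\begin{theorem}\label{thm:group}
(a) Under (B1), $c'\sqrt n\le\tau(A)\le\tau^*(A)\le\sqrt n/c'$, where $c'>0$ depends only on $c$.

(b) Under (B1) and (B2), $\tau(A)/\tau^*(A)\to1$ if and only if the kernels are asymptotically grouped.

(c) In that case let $S=\sum_g|o_g-e_g|$, where $o_g-e_g=\sum_{i\in g}\eps_i$ for the groups of \eqref{eq:grouped}. Then $\E(SQ)/\tau^*\to1$ and $\Var S\asymp n$. Every sequence $T$ with $|\Delta_iT|\le1$ and $\E(TQ)/\tau^*\to1$ satisfies $\Var(T-S)=o(n)$.
\end{theorem}

Neither a partition nor a form for the statistic is assumed in the definition of $\tau$. Both emerge from the equality case. The extremal statistic $S/n$ is the binned expected calibration error of machine learning \citep{Naeini2015}. Part (b) compares kernels, each against its own alternative. It does not say that a grouped test is the best one against a departure whose score is not grouped.

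\section{Discussion}\label{sec:discussion}

Under the conditions above, the results separate three things that simulation tends to confound.
\begin{itemize}
\item The kernel can be chosen for power alone. If no row dominates, it has a version with bounded influence and efficiency as close to one as desired.
\item The order of the number of errors that can be tolerated does not depend on the kernel. A number that is $o(\sqrt n)$ costs nothing asymptotically, and a number of larger order than $\sqrt n$ defeats every test with power against a contiguous alternative.
\item Grouping affects the constant. Among diffuse non-negative kernels it is the only way of pooling in which the full influence of almost every record can be turned into signal.
\end{itemize}

There are limits. The polynomial $T_A$ is defined through a convex program of exponential size, and we do not know whether a statistic with the same guarantees can be computed in polynomial time. The constants are not optimized, and we make no claim about performance at a given sample size. Power is proved to be preserved only against contiguous alternatives. For a kernel that cannot be binned, covariate errors chosen after seeing the responses are not covered.

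\appendix
\section{Proofs}

\paragraph{Proof of Proposition~\ref{prop:limit}.}
By contiguity the null probability of $B_n$ is bounded away from zero. The Hamming distance $D$ from $y$ to $B_n$ changes by at most one with each response. Hence $\Pr(B_n)=\Pr(D=0)\le\exp\{-2(\E D)^2/n\}$ \citep{McDiarmid1989}. So $\E D=O(\sqrt n)$, and Markov's inequality gives $\Pr(D>k)\to0$. \qed

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
We use two standard facts about relative entropy.

(F1) Suppose a law $p^0$ with mean $\bar h$ satisfies $\log\E_{p^0}e^{\langle w,h-\bar h\rangle}\le s^2\|w\|^2/2$ for all $w$. Then $\|\E_ph-\bar h\|^2\le2s^2\,\KL(p\|p^0)$ for every law $p$. This follows from $\E_pf\le\KL(p\|p^0)+\log\E_{p^0}e^f$ with $f$ linear.

(F2) Suppose $\rho^0$ has density $e^{-U}$ on $\R^n$ with $\nabla^2U\succeq I$, and $d\rho/d\rho^0$ is smooth and positive. Then $\KL(\rho\|\rho^0)\le\frac12\E_\rho\|\nabla\log(d\rho/d\rho^0)\|^2$ \citep{Bakry1985}.

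If $W=0$, take $\Psi$ linear with slope the point of $\cC$ nearest to the origin. Otherwise the right side of \eqref{eq:gauss} is positive, because $\cC$ is bounded.

\emph{Step 1: a reference law.} Write $W=\sum_j\omega_ju_ju_j^\top$ with $\omega_j>0$ and orthonormal $u_j$. Put $\lambda_l=2^{-l}\max_j\omega_j$, and let $I_l=\{j:\lambda_l/2<\omega_j\le\lambda_l\}$ for $l=0,\dots,J$, with $J$ large enough to include every $j$. Let $E_l$ be the span of $\{u_j:j\in I_l\}$, let $W_l$ be the part of $W$ on $E_l$, and put
\[
\gamma_l=\frac1{64\lambda_l}.
\]
Fix an integer $N$. Let $\nu_l$ be the law of $\sum_{j\in I_l}(\omega_j/\gamma_l)^{1/2}s_ju_j$, where the $s_j$ are independent and each is $N^{-1/2}$ times a sum of $N$ independent random signs. It has finite support in $E_l$, and is the point mass at zero if $I_l$ is empty. Define
\[
L_l(z)=\gamma_l^{-1}\log\sum_{h_l}\nu_l(h_l)e^{\gamma_l\langle h_l,z\rangle},\qquad
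p_l^0(h_l\mid z)=\nu_l(h_l)\,e^{\gamma_l\{\langle h_l,z\rangle-L_l(z)\}} .
\]
The function $L_l$ is convex, and the mean of $p^0_l$ is
\begin{equation}\label{eq:hbar}
\bar h_l(z)=\nabla L_l(z)=\sum_{j\in I_l}\sqrt{N\omega_j/\gamma_l}\,\tanh\Bigl(\sqrt{\gamma_l\omega_j/N}\,\langle u_j,z\rangle\Bigr)u_j .
\end{equation}
The signs remain independent after the exponential tilt. By Hoeffding's lemma, $p_l^0(\cdot\mid z)$ therefore satisfies the hypothesis of (F1) for every $z$, with $s^2=\lambda_l/\gamma_l=64\lambda_l^2$. Let $P^0$ be the law of $(Z,h)$, $h=(h_0,\dots,h_J)$, under which $Z\sim N(0,I_n)$ and the $h_l$ are conditionally independent with laws $p_l^0(\cdot\mid Z)$.

\emph{Step 2: the function $\Psi$.} Let $H=\sum_lh_l$, let $\sigma=\sigma(h)$ be the point of $\cC$ nearest to $H$, and put $\xi=H-\sigma$. For a real function $V$ on the finite set of values of $h$, define recursively
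\[
\Psi_J(z,h)=\langle\sigma(h),z\rangle-V(h),\qquad
\Psi_{l-1}(z,h_{<l})=\gamma_l^{-1}\log\sum_{h_l}\nu_l(h_l)\,e^{\gamma_l\Psi_l(z,h_{\le l})} .
\]
Put $\Psi=\Psi_{-1}$, a smooth convex function of $z$. Let $P$ be the law under which $Z\sim N(0,I_n)$ and $h_0,h_1,\dots,h_J$ are drawn in turn from
\[
p_l(h_l\mid z,h_{<l})=\nu_l(h_l)\,e^{\gamma_l(\Psi_l-\Psi_{l-1})} .
\]
Expectations and norms refer to $P$ unless stated. Let $\mathcal G_l$ be generated by $(Z,h_{\le l})$, and $\mathcal G_{-1}$ by $Z$. Differentiating the recursion gives
\begin{equation}\label{eq:derivs}
m_l:=\nabla_z\Psi_l=\E(\sigma\mid\mathcal G_l),\qquad \frac{\partial\Psi(z)}{\partial V(h)}=-P(h\mid Z=z).
\end{equation}
In particular $\nabla\Psi(z)\in\cC$ for every $z$.

Now choose $V$ to minimize $F(V)=\E\Psi(Z)+\sum_hP^0(h)V(h)$. This function is continuously differentiable and is unchanged when a constant is added to $V$. Since the supports are finite, $\Psi(z)\ge-\min V-C(1+\|z\|)$ with $C$ free of $V$. Hence
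\[
F(V)\ge\min_hP^0(h)\,(\max V-\min V)-C' ,
\]
and a minimizer exists. By \eqref{eq:derivs}, its first-order condition says that
\begin{equation}\label{eq:marginal}
h\text{ has the same marginal law under $P$ and $P^0$.}
\end{equation}

\emph{Step 3: two uses of the chain rule.} Define the bounded random vectors
\[
\mu_l=\E(h_l\mid\mathcal G_{l-1})-\bar h_l(Z),\qquad \zeta_l=(m_l-m_{l-1})-\{h_l-\bar h_l(Z)\},
\]
and note that $\nabla_z\log(p_l/p_l^0)=\gamma_l\zeta_l$. Let $D_l$ be the relative entropy of the law of $(Z,h_{\le l})$ under $P$ with respect to its law under $P^0$.

Condition first on $Z$, which has the same law under both. The chain rule and (F1) give
\[
D_l=\sum_{r\le l}\E\,\KL(p_r\|p_r^0)\ge\E\,\KL(p_l\|p_l^0)\ge\frac{\|\mu_l\|_2^2}{128\lambda_l^2}.
\]
Condition instead on $h_{\le l}$. By \eqref{eq:marginal}, $D_l$ is the expected relative entropy between the two conditional laws of $Z$. Under $P^0$ the conditional density is proportional to
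\[
\exp\Bigl[-\tfrac12\|z\|^2+\sum_{r\le l}\gamma_r\{\langle h_r,z\rangle-L_r(z)\}\Bigr],
\]
which satisfies the hypothesis of (F2) because each $L_r$ is convex. The ratio of the two conditional densities is $\prod_{r\le l}p_r/p_r^0$. Therefore $D_l\le\frac12\|\sum_{r\le l}\gamma_r\zeta_r\|_2^2$. Together the two bounds give
\[
\|\mu_l\|_2\le8\lambda_l\sum_{r\le l}\gamma_r\|\zeta_r\|_2=\frac18\sum_{r\le l}2^{r-l}\|\zeta_r\|_2 .
\]
Put $M^2=\sum_l\|\mu_l\|_2^2$ and $Y^2=\sum_l\|\zeta_l\|_2^2$. Young's convolution inequality yields
\begin{equation}\label{eq:first}
M\le Y/4 .
\end{equation}

\emph{Step 4: closing the estimate.} With $\bar H=\sum_l\bar h_l(Z)$, write
\begin{equation}\label{eq:split}
\sigma=\bar H+\sum_l(h_l-\bar h_l-\mu_l)+R,\qquad R=\sum_l\mu_l-\xi .
\end{equation}
The vectors $\mu_l$ lie in the mutually orthogonal spaces $E_l$, so $\|R\|_2\le M+\|\xi\|_2$. The terms of the middle sum are martingale differences for $(\mathcal G_l)$. Taking conditional expectations in \eqref{eq:split} therefore gives
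\[
\zeta_l=\E(R\mid\mathcal G_l)-\E(R\mid\mathcal G_{l-1})-\mu_l .
\]
By orthogonality of martingale increments, $Y\le\|R\|_2+M\le2M+\|\xi\|_2$. With \eqref{eq:first} this gives $M\le\|\xi\|_2/2$. Since $\nabla\Psi(Z)-\bar H=\E(R\mid Z)$,
\begin{equation}\label{eq:finiteN}
\|\nabla\Psi(Z)-\bar H\|_2\le\tfrac32\|\xi\|_2=\tfrac32\bigl\{\E_{P^0}\dist(H,\cC)^2\bigr\}^{1/2},
\end{equation}
where the equality uses \eqref{eq:marginal} again.

\emph{Step 5: large $N$.} By \eqref{eq:hbar}, $\|\bar H\|\le\|WZ\|$ and $\bar H\to WZ$ pointwise, hence in mean square. Under $P^0$ and given $Z$, the vector $H-\bar H$ has fourth moments bounded uniformly in $N$ and $Z$, and it tends in law to $N(0,\sum_lW_l/\gamma_l)$. So the expectation in \eqref{eq:finiteN} tends to its value for a centred Gaussian vector with covariance
\[
W^2+\sum_l64\lambda_lW_l\preceq129\,W^2\preceq(12W)^2 .
\]
The function $\dist(\cdot,\cC)^2$ is convex, so by Jensen's inequality this limit is at most $\E\dist(12WZ,\cC)^2$. As $3/2<2$, inequality \eqref{eq:gauss} holds for large $N$. \qed

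\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $c_1=\E|Z_1|$, so that $12/c_1^2<19$. Split $W=A/c_1^2$ into its positive and negative parts, $W=W_+-W_-$. Since $W^2=W_+^2+W_-^2$, coordinate $i$ of $12W_\pm Z$ is normal with standard deviation at most $19\|a_i\|$. Let $\cC$ be the centred box with half-widths $38t\|a_i\|$. The bound $\E(|Z_1|-u)_+^2\le e^{-u^2/2}$ for $u\ge0$ gives
\[
\|\dist(12W_\pm Z,\cC)\|_2\le19e^{-t^2}\|A\|_F .
\]
Apply Theorem~\ref{thm:gauss} to $W_+$ and $W_-$, and let $\Psi$ be the difference of the two functions, centred so that $\E\Psi(Z)=0$. Then $|\partial_i\Psi|\le76t\|a_i\|$. Also $\E Z^\top WZ=\operatorname{tr}W=0$, so the Gaussian Poincar\'e inequality gives
\[
\|\Psi(Z)-\tfrac12Z^\top WZ\|_2\le\|\nabla\Psi(Z)-WZ\|_2\le76e^{-t^2}\|A\|_F .
\]

Let $s_i=\sgn Z_i$, and let $T_A$ be the multilinear polynomial with $T_A(s)=\E\{\Psi(Z)\mid s\}$ on $\{-1,1\}^n$. Changing $s_i$ changes $T_A(s)$ by at most $2c_1\cdot76t\|a_i\|$. On $[-1,1]^n$ the derivative $\partial_iT_A$ is an average of halves of such changes, and $c_1<1$. This proves (i).

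The diagonal of $W$ is zero, so $\E(\frac12Z^\top WZ\mid s)=Q_A(s)$. Hence $\|T_A(s)-Q_A(s)\|_2\le76e^{-t^2}\|A\|_F$. For a multilinear polynomial $R(\eps)=\sum_BR_B\prod_{i\in B}\eps_i$, write $\|R\|_*^2=\sum_BR_B^2$, which equals $\E R(s)^2$. We have shown that
\begin{equation}\label{eq:coef}
\|T_A-Q_A\|_*\le76e^{-t^2}\|A\|_F .
\end{equation}
For independent centred $\eps_i\in[-1,1]$ the monomials are orthogonal, with second moments at most one. The constant term of $T_A$ is zero. This proves (ii). \qed

\medskip
The next lemma handles the estimated coefficients.

\begin{lemma}\label{lem:plug}
Assume (A) and the null hypothesis. For a multilinear polynomial $R$, put $f(u)=R\{\eps(\beta+u/\sqrt n)\}$. For each $M>0$ there is a constant $C_M$ such that, for all large $n$ and all $R$,
\[
\E\sup_{\|u\|\le M}\bigl\{f(u)^2+\|\nabla f(u)\|^2\bigr\}\le C_M\|R\|_*^2 .
\]
\end{lemma}

\begin{proof}
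Let $\delta\in\mathbb C^n$. The coefficient of $\prod_{i\in U}\eps_i$ in $R(\eps+\delta)$ is $\sum_{B\supseteq U}R_B\prod_{i\in B\setminus U}\delta_i$. By the Cauchy--Schwarz inequality its squared modulus is at most
\[
\prod_i\bigl(1+\tfrac43|\delta_i|^2\bigr)\sum_{B\supseteq U}R_B^2\,(3/4)^{|B\setminus U|}.
\]
Since $\E\eps_i^2\le1/4$, multiplying by $4^{-|U|}$ and summing over $U$ gives
\[
\E|R(\eps+\delta)|^2\le\exp\bigl(\tfrac43\|\delta\|^2\bigr)\|R\|_*^2 .
\]
The function $\expit$ is holomorphic with bounded derivative on the strip $|\operatorname{Im}|\le1$. So for large $n$, $f$ is holomorphic on the complex ball $\|u\|<M+1$, and there $\delta=\eps(\beta+u/\sqrt n)-\eps$ has bounded norm. By the mean value property and Cauchy's estimates, the supremum in the lemma is at most a constant times the integral of $|f|^2$ over that ball. Take expectations.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:fit}.}
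Bounds in probability pass to contiguous alternatives, so we work under the null. By (A), the clean log likelihood has Hessian at most $-cnI$ on the unit ball about $\beta$, for some $c>0$, and $\hat\beta-\beta=O_p(n^{-1/2})$. Clean records have weight one, and every weighted score term has norm at most $K$. So the gradient of the recorded weighted log likelihood differs from the clean score by at most $2Kk$, at every coefficient vector. With probability tending to one, its radial derivative is then negative on the sphere $\|b-\hat\beta\|=3Kk/(cn)$, for all replacements. By concavity $\tilde\beta$ exists and
\begin{equation}\label{eq:beta}
\sup\sqrt n\,\|\tilde\beta-\hat\beta\|\le3K\kappa/c .
\end{equation}

Under (K1), $\tilde\eps$ and $\eps(\tilde\beta)$ differ in at most $k$ coordinates, and $\|\tilde A\|_F\le K$. Uniformly over the replacements,
\begin{align*}
T_{\tilde A}(\tilde\eps)-T_{\tilde A}\{\eps(\tilde\beta)\}&=O(t\kappa)&&\text{by Theorem~\ref{thm:main}(i)},\\
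(T_{\tilde A}-Q_{\tilde A})\{\eps(\tilde\beta)\}&=O_p(e^{-t^2})&&\text{by \eqref{eq:coef}, \eqref{eq:beta} and Lemma~\ref{lem:plug}},\\
Q_{\tilde A}\{\eps(\tilde\beta)\}-Q_{\tilde A}\{\eps(\hat\beta)\}&=O_p(\kappa)&&\text{by \eqref{eq:beta} and Lemma~\ref{lem:plug}},\\
(Q_{\tilde A}-Q_A)\{\eps(\hat\beta)\}&=O_p(\|\tilde A-A\|_F)&&\text{by Lemma~\ref{lem:plug}}.
\end{align*}
The matrices differ only in at most $k$ rows and the matching columns, so $\|\tilde A-A\|_F=O(\sqrt{k/n})=O(\kappa)$. Since $e^{-t^2}=\kappa$, adding the four lines proves the bound. The argument for the last line also gives the statement about $A^\circ$.

Under (K2), assign each clean record a fixed slot in its cell. By symmetry we may leave every retained uncorrupted record in its own slot. In a cell without surplus, a slot changes only if its record was replaced or it receives a replacement. In a cell with surplus all slots are full, so every changed slot holds a replacement. The recorded slot vector therefore differs from the clean slot vector at $\tilde\beta$ in at most $2k$ coordinates. The rows of $A'$ have norms at most $K/\sqrt n$, and $\|A'\|_F^2\le K^3$. Setting the empty clean slots to zero turns $Q_{A'}$ into $Q_A$ and does not increase $\|\cdot\|_*$. The first three lines above now apply with $A'$ in place of $\tilde A$. \qed

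\paragraph{Proof of Corollary~\ref{cor:test}.}
Choose $\eta_n\to0$ with $\Pr(\sup|\tilde T-\hat Q|>\eta_n)\to0$. Continuity of the limit gives $\Pr(|\hat Q-q|\le\eta_n)\to0$. Outside these two events the decisions agree. Contiguity transfers the conclusion to the alternatives. \qed

\paragraph{Proof of Theorem~\ref{thm:group}.}
Let $\delta_i=\|\Delta_iQ\|_2=(\sum_ja_{ij}^2v_j)^{1/2}$. Under (B1), $\delta_i\asymp n^{-1/2}$ and $\|Q\|_2\asymp\|A\|_F\asymp1$. This gives $\tau^*=O(\sqrt n)$. Choose $t$, depending only on $c$, such that $\|T_A-Q\|_2\le\|Q\|_2/2$. Then $\E(T_AQ)\ge\|Q\|_2^2/2$ and $|\Delta_iT_A|=O(n^{-1/2})$. Rescaling $T_A$ proves (a).

Now assume (B2) as well. Put $z_j=\eps_j/\sqrt{v_j}$, $u_{ij}=a_{ij}\sqrt{v_j}/\delta_i$ and $U_i=\sum_ju_{ij}z_j=\Delta_iQ/\delta_i$. The rows $u_i$ are non-negative unit vectors and $\max_{i,j}u_{ij}\to0$. So $U_i$ tends to $N(0,1)$ with all moments, uniformly in $i$. We take $\sgn0=1$.

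\emph{Step 1: the equality condition.} If $|\Delta_iT|\le1$, then \eqref{eq:ceiling} gives
\[
\tau^*-\E(TQ)=\tfrac12\sum_iv_i\delta_i\,\E\bigl(|U_i|\,X_i\bigr),\qquad X_i=|\Delta_iT-\sgn U_i|\in[0,2].
\]
For every $\eta>0$ we have $X_i^2\le4\cdot1\{|U_i|\le\eta\}+2|U_i|X_i/\eta$. This bound and the Cauchy--Schwarz inequality show that $\E(TQ)/\tau^*\to1$ if and only if
\begin{equation}\label{eq:equality}
\sum_i\E(\Delta_iT-\sgn U_i)^2=o(n).
\end{equation}
The Efron--Stein inequality reads $\Var f\le\sum_iv_i\E(\Delta_if)^2$. So two sequences satisfying \eqref{eq:equality} differ by a statistic of variance $o(n)$.

\emph{Step 2: grouped kernels attain the bound.} Assume \eqref{eq:grouped}, and for $i\in g$ put $Y_i=\sum_{j\in g,\,j\ne i}\eps_j$. Then $\sum_i\|U_i-\alpha_gY_i/\delta_i\|_2^2=o(n)$. Outside a set of $o(n)$ indices, $\alpha_gY_i/\delta_i$ is thus uniformly close to $U_i$ and asymptotically standard normal. For these indices $\Pr(\sgn Y_i\ne\sgn U_i)\to0$. Their group sizes must tend to infinity, so also $\Pr(|Y_i|<1)\to0$. Finally, $|\Delta_iS|\le1$ always, and $\Delta_iS=\sgn Y_i$ when $|Y_i|\ge1$. Hence $S$ satisfies \eqref{eq:equality}. Its variance is $O(n)$ by the Efron--Stein inequality and at least $\{\E(SQ)\}^2/\Var Q\asymp n$. With Step~1 this proves (c) and the sufficiency in (b).

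\emph{Step 3: linked records have nearly equal rows.} Suppose $\tau/\tau^*\to1$, so that some $T$ satisfies \eqref{eq:equality}. We first find the part of degree three of $\sgn U_i$ in the orthonormal basis of products of the $z_j$. Let $\Pi_{i,q}$ be the sum of $\prod_{r\le q}u_{ij_r}z_{j_r}$ over ordered $q$-tuples of distinct indices. By Newton's identities it is a fixed polynomial in the power sums $\rho_m=\sum_j(u_{ij}z_j)^m$. It reduces to the monic Hermite polynomial $\mathrm{He}_q(\rho_1)$ when $\rho_2=1$ and the higher power sums vanish. Here $\rho_1=U_i$, while $\rho_2\to1$ and $\rho_m\to0$ for $m\ge3$ in every $L^r$, $r<\infty$. Hence $\|\mathrm{He}_q(U_i)-\Pi_{i,q}\|_2\to0$. Approximating $\sgn$ by a finite Hermite expansion shows that the part of degree three of $\sgn U_i$ is $c_3\Pi_{i,3}/6+o(1)$ in $L^2$, uniformly in $i$, where
\[
c_3=\E\{\sgn(Z_1)\mathrm{He}_3(Z_1)\}=-\E|Z_1|\ne0 .
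\]

For distinct indices put $t_{ijrs}=\E(Tz_iz_jz_rz_s)=\sqrt{v_i}\,\E(\Delta_iT\,z_jz_rz_s)$, and put $t_{ijrs}=0$ otherwise. By \eqref{eq:equality} and Bessel's inequality,
\[
\sum_{i,j,r,s}\bigl(t_{ijrs}-c_3\sqrt{v_i}\,u_{ij}u_{ir}u_{is}\bigr)^2=o(n).
\]
The terms with repeated indices contribute only $O(n\max u_{ij}^2)$ to this sum. The array $t$ is symmetric in $i$ and $j$, and $\sqrt{v_i}\,u_{ij}=a_{ij}\sqrt{v_iv_j}/\delta_i$. With $w_i=1/(\sqrt n\delta_i)\asymp1$, it follows that
\[
\sum_{i,j}a_{ij}^2\,\|w_iu_iu_i^\top-w_ju_ju_j^\top\|_F^2\to0 .
\]
The squared norm equals $(w_i-w_j)^2+2w_iw_j(1-\langle u_i,u_j\rangle^2)$. Because $\langle u_i,u_j\rangle\ge0$, this is at least $(w_i-w_j)^2+w_iw_j\|u_i-u_j\|^2$. That in turn is at least a constant times $n\|\delta_iu_i-\delta_ju_j\|^2\asymp n\|a_i-a_j\|^2$. In terms of the matrix $B=\sqrt nA$, whose rows $b_i$ have norms in $[c,1/c]$, we obtain
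\[
\sum_{i,j}b_{ij}^2\|b_i-b_j\|^2\le\eta^5n\qquad\text{for some positive }\eta=\eta_n\to0 .
\]

\emph{Step 4: the groups.} Call $i$ good if $\sum_jb_{ij}^2\|b_i-b_j\|^2\le\eta^4$. At most $\eta n$ indices are bad. Let $N_i=\{j:\|b_j-b_i\|\le\eta\}$. For good $i$, the part of $b_i$ outside $N_i$ has norm at most $\eta$.

Suppose $i$ and $i'$ are good and $\|b_i-b_{i'}\|>2\eta$. Then $N_i$ and $N_{i'}$ are disjoint. Restricting both rows to $N_i$ gives $\|b_i-b_{i'}\|\ge c-2\eta$, which exceeds $4\eta$ for large $n$. So $\|b_i-b_{i'}\|\le2\eta$ is an equivalence relation on the good indices. Take its classes as groups, and make each bad index a group by itself.

The entries of $B$ in bad rows or columns have sum of squares at most $2\eta n/c^2$. An entry that joins good indices $i,j$ of different classes has $j\notin N_i$, so these entries contribute at most $\eta^2n$. It remains to consider the block $B_g$ of a class of size $n_g$. Let $\Pi$ be the orthogonal projection on constant vectors. The rows of $B_g$ are within $2\eta$ of one another, so $\|B_g-\Pi B_g\|_F\le2\eta\sqrt{n_g}$. By symmetry of $B_g$, $\|B_g-\Pi B_g\Pi\|_F\le4\eta\sqrt{n_g}$. The matrix $\Pi B_g\Pi$ has constant non-negative entries. Summing the squares and dividing by $n$ gives \eqref{eq:grouped}. \qed

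\end{document}
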